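\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Xdrop}{X_{\mathrm{drop}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{On the local convergence of shrink-and-expand eigensolvers\\
with arbitrary guard vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

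\begin{document}
\maketitle

\begin{abstract}
A block eigensolver for \(k\) eigenpairs usually iterates on \(l>k\) vectors,
so that its convergence rate is governed by \(\lambda_{l+1}\) instead of
\(\lambda_{k+1}\).
The shrink-and-expand technique of Liu, Ma, and Shao sets the \(l-k\) guard
vectors aside during most iterations.
We prove that, near the solution, the guard vectors never have to be iterated,
and may initially be inaccurate or absent, provided that expansions are rare
and also reuse earlier iterates.

We consider the \(k\) smallest eigenvalues of a Hermitian positive definite
matrix, any positive definite preconditioner with condition number \(\kappa\),
and an initial error of at most
\(10^{-4}\min\{\lambda_1,\lambda_{k+1}-\lambda_k\}\) in the sum of the \(k\)
Ritz values.
Let \(\xi=1-\lambda_k/\lambda_{l+1}\).
If steepest descent, LOBPCG, inexact TraceMIN, or inverse subspace iteration
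is run with block size \(k\) and expanded every
\(\lceil300\kappa/\xi\rceil\) iterations, then \(O(\log(\Pi/\varepsilon))\)
expansions reduce the error by a factor \(\varepsilon\).
Here \(\Pi\) is an explicit measure of the initial guard vectors, and it is
bounded in terms of the spectrum alone.
With conjugate gradient steps on shifted correction equations, the period
drops to \(\lceil3\sqrt{\kappa/\xi}\rceil\).
For \(k=1\) and a family of spectra, the resulting bound is within a constant
factor of the worst case of the best unrestarted Krylov method.
An example shows that steepest descent can be slower by an unbounded factor if
it expands at every step, or even if it always uses block size \(l\).
\end{abstract}

\textbf{Keywords:} block eigensolver, shrink-and-expand technique,
preconditioning, thick restart, superlinear convergence

\section{Introduction}
\label{sec:intro}

Let \(A\in\mathbb C^{n\times n}\) be a large Hermitian positive definite
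matrix with eigenvalues \(\lambda_1\le\dotsb\le\lambda_n\).
We are interested in its \(k\) smallest eigenpairs,
\[
AV=V\Lambda,\qquad V^*V=I_k,\qquad
\Lambda=\diag\{\lambda_1,\dotsc,\lambda_k\}.
\]
Standard block methods for this task are subspace iteration (SI),
preconditioned steepest descent (SD)~\cite{NZ2014}, the locally optimal block
preconditioned conjugate gradient method (LOBPCG)~\cite{Knyazev2001}, and
trace minimization (TraceMIN)~\cite{SW1982}.
With block size \(k\), their convergence bounds deteriorate as
\(\lambda_{k+1}\) approaches \(\lambda_k\)~\cite{KN2003,NZ2014}.
The usual remedy is to add \(l-k\) \emph{guard vectors} to the block.
One then expects a number of iterations of order
\((\kappa/\xi)\log(1/\varepsilon)\), where \(\kappa\) is the condition number
of the preconditioned matrix and \(\xi=1-\lambda_k/\lambda_{l+1}\).
In exchange, every iteration works on \(l\) columns.

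Liu, Ma, and Shao~\cite{LMS} observed that the fast rate survives for a while
after the guard vectors are removed.
Their \emph{shrink-and-expand} technique therefore drops these vectors,
iterates on the small block, and appends them again from time to time.
They report savings of \(20\%\)--\(30\%\) for the four solvers above.
Their analysis bounds one step of SI after an expansion.
It assumes that the appended vectors approximate the next \(l-k\) eigenvectors
with an error much smaller than that of the iterated block.
They leave SD, LOBPCG, and TraceMIN open, and they point to the timing of the
expansions and the choice of the appended vectors as subjects for further
work.

These questions are parts of a more basic one: how many iterations must be
spent on the guard vectors in order to obtain the rate of the large block?
We show that, near the solution and up to an absolute constant in the rate,
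none are needed.
The reason lies in the slowdown that follows a shrinkage.
If the small block stalls for a long time, then its displacement is rich in
the directions that cause the stall.
A Rayleigh--Ritz process that sees both the old and the new block moves these
directions into the guard vectors.
The guard vectors can only improve by a bounded amount, so the total time lost
in stalls is bounded.

Several existing lines of work are closely related.
Cluster robust bounds for preconditioned block
solvers~\cite{BPK1996,Ovt2006,ZN2019,ZN2023} involve \(\lambda_{l+1}\), but
they concern methods that iterate on all \(l\) columns, and they impose
conditions on the whole block.
Keeping Ritz vectors that are not being iterated is the idea of thick
restart~\cite{SSW1998}, and reusing earlier iterates is also well
established~\cite{BJM2005,Knyazev2001,WXS}.
We claim no novelty for either device.
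The benefit of such retained vectors is usually quantified by assuming that
they are already close to eigenvectors; see~\cite{SSW1998}, the recent
Jacobi--Davidson analysis~\cite{Huang2026}, and~\cite{KR} for linear systems.
The analysis in~\cite{WXS} treats a single retained Ritz vector.
Lanczos with compression~\cite{CKS2026} limits the memory in a different way,
which relies on the Lanczos recurrence and so excludes general
preconditioners.
Our estimate has the form of the superlinear convergence bound of van der
Sluis and van der Vorst~\cite{SV1986} for the \emph{unrestarted} conjugate
gradient (CG) method.
Measuring progress by a determinant is familiar from the analysis of
CG~\cite{Kaporin1994} and of quasi-Newton methods~\cite{BN1989}.

Our results are as follows.
Let \(f_m\) be the error in the sum of the \(k\) wanted Ritz values after
\(m\) expansions.
Assume exact arithmetic, \(\lambda_k<\lambda_{k+1}\), and
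\(f_0\le10^{-4}\min\{\lambda_1,\lambda_{k+1}-\lambda_k\}\).
For the variant of the technique given in Algorithm~\ref{alg:main}, we prove
\begin{equation}
\label{eq:intro}
f_m\le1.1\cdot0.9^m\,\Pi^2f_0,\qquad
\Pi\le\prod_{j=k+1}^l\min\Bigl\{
\frac{\theta_j-\lambda_k}{\lambda_j-\lambda_k},\
1+\frac{\lambda_{l+1}-\lambda_k}{12(\lambda_j-\lambda_k)}\Bigr\},
\end{equation}
where \(\theta_j\) are the initial Ritz values, with \(\theta_j=\infty\) for
missing guard vectors.
\begin{itemize}
\item The bound holds for all four solvers and every positive definite
preconditioner, if the expansions are at least \(300\kappa/\xi\) iterations
apart.
Inaccurate or missing guard vectors cause only an additive delay of
\(O(\log\Pi)\) expansions.
\item It also holds with \(3\sqrt{\kappa/\xi}\) CG steps between expansions.
For \(k=1\) and a family of spectra, no Krylov method improves on the
resulting operation count by more than a constant factor in the worst case,
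even with unlimited memory.
\item For shorter periods we prove a bound for the four solvers in which
\(\Pi\) multiplies the number of iterations.
This loss is real for SD with period one, and SD with the fixed block size
\(l\) can suffer it too.
\end{itemize}
To our knowledge, \eqref{eq:intro} is the first bound that gives the rate of a
large block for a preconditioned eigensolver with \(O(l)\) stored vectors,
without any assumption on the guard vectors and without iterating on them.

Section~\ref{sec:prelim} fixes the notation and reviews the solvers.
Section~\ref{sec:algo} describes the algorithm.
Section~\ref{sec:example} uses a \(4\times4\) example to show why the period
matters, and Section~\ref{sec:conv} contains the general analysis.
All proofs are in the appendices.

\section{Preliminaries on block eigensolvers}
\label{sec:prelim}

\subsection{Notation}
Throughout the paper \(1\le k\le l<n\).
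These are the sizes \(n_{\mathrm{es}}\) and \(n_{\mathrm{ex}}\)
of~\cite{LMS}.
We assume \(\lambda_k<\lambda_{k+1}\) and put
\[
\gamma=\lambda_{k+1}-\lambda_k,\qquad
\xi=1-\frac{\lambda_k}{\lambda_{l+1}},\qquad
\tau=\frac{\xi\lambda_k}{12}\le\frac{\lambda_{l+1}-\lambda_k}{12}.
\]
The preconditioner \(T\) is any Hermitian positive definite matrix.
None of the methods depends on its scaling, so we assume
\begin{equation}
\label{eq:T}
\kappa^{-1}A^{-1}\preceq T\preceq A^{-1}.
\end{equation}

The Ritz values of \(A\) on a subspace \(\cS\) are denoted by
\(\theta_1(\cS)\le\theta_2(\cS)\le\dotsb\), with \(\theta_j(\cS)=\infty\) for
\(j>\dim\cS\).
The error of \(\cS\) is
\[
f(\cS)=\sum_{i=1}^k\bigl(\theta_i(\cS)-\lambda_i\bigr),
\]
and we write \(f(X)=f(\Span\{X\})\) for a matrix \(X\).
We call \(\cS\), or a basis of it, \emph{close} if
\begin{equation}
\label{eq:close}
f(\cS)\le10^{-4}\min\{\gamma,\lambda_1\}.
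\end{equation}
This condition involves only the \(k\) lowest Ritz vectors.

A \emph{Ritz block} is a matrix \(X\in\mathbb C^{n\times k}\) with
\(X^*X=I\) and \(X^*AX=\Theta=\diag\{\theta_1,\dotsc,\theta_k\}\), in
ascending order.
Its residual is \(R=[r_1,\dotsc,r_k]=AX-X\Theta\).
We put \(P=I-XX^*\), and write \(A_\perp\) and \(T_\perp\) for \(PAP\) and
\(PTP\) as operators on \(\Span\{X\}^\perp\).

\subsection{SD, LOBPCG, TraceMIN, and SI}
\label{subsec:solvers}
Each solver maps a Ritz block \(X\) to a new Ritz block \(X^+\).
SD takes the \(k\) lowest Ritz vectors of \(\Span\{X,TR\}\).
LOBPCG adds previous search directions to this space; for our purposes they
may be arbitrary.
TraceMIN takes the Ritz vectors of \(\Span\{X-Z\}\), where each column of
\(Z\) comes from one or more CG steps on \(A_\perp z_i=r_i\), with
preconditioner \(T_\perp\) and zero initial guess.
Exact solves give \(\Span\{A^{-1}X\}\), which is SI with zero shift.
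For SI we may take \(T=A^{-1}\) and \(\kappa=1\).
The second part of the next proposition is all that we use about these four
solvers.

\begin{proposition}
\label{prop:descent}
Let \(X\) be a Ritz block and \(a=\tr(R^*TR)\). Then
\[
\kappa^{-1}T_\perp^{-1}\preceq A_\perp\preceq(1+a/\lambda_1)T_\perp^{-1},
\qquad
f(X)-f(X^+)\ge\frac{a}{1+a/\lambda_1}.
\]
If \(X\) is close, then \(a\le1.0002\bigl(f(X)-f(X^+)\bigr)\) and
\(a/\lambda_1\le10^{-3}\).
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

\section{The shrink-and-expand technique with reused iterates}
\label{sec:algo}

\subsection{The framework}
In~\cite{LMS}, a shrinkage saves the dropped columns \(\Xdrop\), and the next
expansion appends them.
Algorithm~\ref{alg:main} saves the whole old block \([X,\Xdrop]\) instead, and
it shrinks again immediately after each expansion.
We call one pass through its loop a \emph{cycle}.

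\begin{algorithm}[ht]
\caption{Shrink-and-expand with reused iterates.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A subspace \(\cS_0\) with \(k\le\dim\cS_0\le l\), and a period
\(p\ge1\).
\FOR{\(m=0,1,\dotsc\)}
\STATE \emph{Shrink:} let \(X\) contain the \(k\) lowest Ritz vectors of
\(\cS_m\), and store \(\cS_m\).
\STATE \emph{Iterate:} perform \(p\) steps with block size \(k\) to obtain a
matrix \(Z\) (Section~\ref{subsec:strategies}).
\STATE \emph{Expand:} choose any subspace \(\cU\supseteq\cS_m+\Span\{Z\}\).
\STATE Let \(\cS_{m+1}\) be spanned by the \(\min\{l,\dim\cU\}\) lowest Ritz
vectors of \(\cU\).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Strategies for the shrunken iterations}
\label{subsec:strategies}

\paragraph{The \texttt{descent} strategy}
Starting from \(X^{(0)}=X\), run \(p\) iterations of a solver from
Section~\ref{subsec:solvers} to obtain \(X^{(1)},\dotsc,X^{(p)}\).
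Let \(Y=X^{(j)}\), where \(j\in\{0,\dotsc,p-1\}\) minimizes
\(f(X^{(j)})-f(X^{(j+1)})\), and return \(Z=[Y,X^{(p)}]\).
The differences are known from the Ritz values, so \(Y\) can be tracked with
\(k\) extra columns.

\paragraph{The \texttt{cg} strategy}
For \(i=1,\dotsc,k\), apply \(p\) CG steps, with preconditioner \(T_\perp\)
and zero initial guess, to
\begin{equation}
\label{eq:correction}
(A_\perp-\theta_iI)z_i=r_i,
\end{equation}
and return \(Z=[z_1,\dotsc,z_k]\).
This is the correction equation of TraceMIN with Ritz shifts, and of the
Jacobi--Davidson method~\cite{Notay2002}.
We shall see that it is positive definite when \(X\) is close.

\medskip
In both strategies the guard vectors take no part in the \(p\) steps, not even
in orthogonalization.
With the smallest choice of \(\cU\), a cycle stores \(O(l)\) vectors and ends
with one Rayleigh--Ritz process of dimension at most \(l+2k\).

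\subsection{A measure for the guard vectors}
We measure the guard vectors of \(\cS\) by
\begin{equation}
\label{eq:Pi}
\Pi(\cS)=\prod_{j=k+1}^l
\frac{1+\tau/(\lambda_j-\lambda_k)}{1+\tau/(\theta_j(\cS)-\lambda_k)}
\le\Pi_{\max}=\prod_{j=k+1}^l\Bigl(1+\frac{\tau}{\lambda_j-\lambda_k}\Bigr).
\end{equation}
The \(j\)th factor of \(\Pi(\cS)\) lies between \(1\) and
\((\theta_j(\cS)-\lambda_k)/(\lambda_j-\lambda_k)\), which gives the bound on
\(\Pi\) in~\eqref{eq:intro}.
Exact guard vectors have \(\Pi=1\), and a subspace without guard vectors has
\(\Pi=\Pi_{\max}\).
Since \(\cU\supseteq\cS_m\), both \(f(\cS_m)\) and \(\Pi(\cS_m)\) are
nonincreasing in \(m\).

\section{An example on the role of the period}
\label{sec:example}
One might expect that frequent expansions are always the safer choice, and
that never shrinking is the safest.
The following example shows otherwise.
Let \(k=1\), \(l=2\), \(0<\gamma<1/4\), and
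\begin{equation}
\label{eq:example}
A=\diag\{1,\,1+\gamma,\,5/4,\,2\},\qquad T=\frac I2,\qquad
\cS_0=\Span\Bigl\{e_1+\frac{e_2+\gamma e_4}{200},\ e_3\Bigr\}.
\end{equation}
Then \(\kappa=2\), \(\xi=1/5\), and \(\cS_0\) is close.
The guard vector is an eigenvector, but the wrong one, and \(\Pi(\cS_0)\) is
of order \(1/\gamma\).

\begin{proposition}
\label{prop:example}
Apply any of the following methods to~\eqref{eq:example}, discarding zero
residuals: SD with the fixed block size two; SD with the shrink-and-expand
technique of~\cite{LMS} under any timing; or Algorithm~\ref{alg:main} with SD,
\(p=1\), and the smallest \(\cU\).
After \(N\) iterations the error is at least
\(\frac34(1-3\gamma)^{2N}f(\cS_0)\).
\end{proposition}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

These methods need \(\Omega(\gamma^{-1}\log(1/\varepsilon))\) iterations to
reduce the error by a small factor \(\varepsilon\).
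By Theorem~\ref{thm:main} below, Algorithm~\ref{alg:main} with the same SD
iteration and the fixed period \(p=3000\) needs only
\(O(\log(1/(\gamma\varepsilon)))\).
The start is special, but it rules out a bound of the form~\eqref{eq:intro}
for the three methods.

The difference has a simple explanation.
SD zigzags, and each step has components of nearly equal size along \(e_2\)
and \(e_4\).
A single step thus has a Rayleigh quotient near \(3/2\), and the
Rayleigh--Ritz process prefers the useless vector \(e_3\) to it.
Over many steps the \(e_4\) components cancel and the \(e_2\) components add
up.
The total displacement is then a better guard vector than \(e_3\), and
replaces it.

\section{Convergence analysis for general matrices and preconditioners}
\label{sec:conv}
The analysis has four steps.
\begin{enumerate}
\item We choose coordinates in which \(f\) is nearly quadratic and the
Rayleigh--Ritz process is a minimization over an affine space.
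\item We show that a sufficiently productive expansion reduces the product of
a squared residual norm and \(\Pi^2\).
Neither factor need decrease at a fixed rate by itself.
\item We show that both strategies make every expansion sufficiently
productive.
\item We combine these facts, and compare the result with a lower bound.
\end{enumerate}
From now on \(\delta=10^{-3}\).

\subsection{To find coordinates in which the error is nearly quadratic}
Let \(V^\perp\) be the orthogonal complement of \(\Span\{V\}\).
For a subspace \(\cW\), let \(\cW^k\) be the set of \(n\times k\) matrices
with columns in \(\cW\).
We regard \(\mathbb H=(V^\perp)^k\) as a real Hilbert space with
\(\ip FH=\operatorname{Re}\tr(F^*H)\).
For a positive definite operator \(\mathcal M\) we write
\(\norm H_{\mathcal M}^2=\ip H{\mathcal MH}\).
Define
\[
\cE H=AH-H\Lambda,\qquad\cN=(1+\delta)(\cE+\tau I),\qquad
\cB=\{F\in\mathbb H:\norm F_\cE^2\le s\gamma\},
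\]
where \(s=1.0002\cdot10^{-4}\).
Note that \(\cE\succeq\gamma I\).
For \(F\in\mathbb H\), let \(2G(F)\) and \(2\cH(F)\) be the gradient and the
Hessian of \(F\mapsto f(V+F)\).

\begin{lemma}
\label{lem:chart}
\begin{enumerate}
\item[(i)] A close \(k\)-dimensional subspace is \(\Span\{V+F\}\) for a unique
\(F\in\mathbb H\), called its \emph{coordinate}.
Its error \(f\) satisfies \(f\le\norm F_\cE^2\le1.0002f\), so \(F\in\cB\).
\item[(ii)] For all \(F\in\cB\) we have
\((1-\delta)\cE\preceq\cH(F)\preceq(1+\delta)\cE\).
\item[(iii)] Let \(X\) be a close Ritz block with coordinate \(F\), and write
\(V+F=XC\).
Then \(\norm{C^{-1}}_2\le1\), and \(H\mapsto Z=PHC^{-1}\) is a bijection from
\(\mathbb H\) onto \(\{Z:X^*Z=0\}\).
With \(q(Z)=\tr(Z^*AZ-Z^*Z\Theta)\), it satisfies
\[
\ip RZ=\ip{G(F)}H,\qquad
\bigl\lvert q(Z)-\norm H_\cE^2\bigr\rvert\le\delta\norm H_\cE^2.
\]
\end{enumerate}
\end{lemma}

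In these coordinates, the part of the guard vectors is played by
\(\cS\cap V^\perp\).
The next lemma shows that this substitution hardly changes \(\Pi\).
Put
\[
\psi(t)=\log\Bigl(1+\frac\tau{t-\lambda_k}\Bigr),\qquad\psi(\infty)=0,\qquad
\Psi(\cS)=\sum_{j>k}\psi\bigl(\theta_j(\cS)\bigr),
\]
so that \(\Pi(\cS)=\Pi_{\max}e^{-\Psi(\cS)}\) when \(\dim\cS\le l\).

\begin{lemma}
\label{lem:guard}
Every close subspace \(\cS\), of any dimension, satisfies
\[
\Psi(\cS)\le\sum_{j\ge1}\psi\bigl(\theta_j(\cS\cap V^\perp)\bigr)
\le\Psi(\cS)+\delta.
\]
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:chart} and~\ref{lem:guard}]
See Appendix~\ref{app:chart}.
\end{proof}

\subsection{The effect of one expansion}
Let \(\cS\) be close with \(\dim\cS\le l\), let \(\cU\supseteq\cS\), and let
\(\cS'\) be spanned by the \(\min\{l,\dim\cU\}\) lowest Ritz vectors of
\(\cU\).
Let \(F\) and \(F'\) be the coordinates of the spans of the \(k\) lowest Ritz
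vectors of \(\cS\) and \(\cS'\).
Define
\begin{equation}
\label{eq:phibeta}
\varphi=\norm{G(F)}_{\cN^{-1}}^2,\qquad
\varphi'=\norm{G(F')}_{\cN^{-1}}^2,\qquad
\beta=\ip{G(F)}{F-F'}.
\end{equation}
The numbers \(\varphi\) and \(\varphi'\) are squared residual norms before and
after the expansion.
The number \(\beta\) is nearly equal to the decrease of \(f\).

\begin{theorem}
\label{thm:expansion}
In this setting the following statements hold for every \(\cU\supseteq\cS\).
\begin{enumerate}
\item[(i)] If \(F\ne F'\), there is \(\rho\in(0,1]\) such that
\[
\Pi(\cS')\le1.087\,\rho\,\Pi(\cS),\qquad
\rho\beta\le\varphi,\qquad
\rho^2\varphi'\le\rho(2-\rho)\Bigl(\varphi-\frac{\rho\beta}2\Bigr).
\]
\item[(ii)] \(f(\cS)\le1.09\,\Pi(\cS)\,\varphi\) and
\(\varphi\le1.002f(\cS)\).
\item[(iii)] If \(\beta\ge\frac35\varphi\) or \(\beta\ge\frac23\varphi'\),
then \(\varphi'\,\Pi(\cS')^2\le0.9\,\varphi\,\Pi(\cS)^2\).
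\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:expansion}.
\end{proof}

Part~(i) is the central estimate.
When \(\rho\) is near one, a decrease of \(f\) yields a decrease of the
residual.
When \(\rho\) is small the residual may grow, but the guard vectors then
improve by enough to pay for it.

\subsection{The effect of the shrunken iterations}

\begin{lemma}
\label{lem:phase}
Consider a cycle of Algorithm~\ref{alg:main} that maps a close subspace
\(\cS\) to \(\cS'\).
Use the notation~\eqref{eq:phibeta}, and let \(\Delta=f(\cS)-f(\cS')\).
\begin{enumerate}
\item[(i)] For the \texttt{descent} strategy, with \(\eta=12\kappa/(\xi p)\),
\[
\Delta\le1.003\beta,\qquad
\varphi'\le(\sqrt\eta+1.002)^2\Delta,\qquad
\varphi\le(\sqrt\eta+2.004)^2\Delta.
\]
\item[(ii)] For the \texttt{cg} strategy, the
equations~\eqref{eq:correction} are positive definite.
If \(p\ge3\sqrt{\kappa/\xi}\), then \(\beta\ge\frac35\varphi\).
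\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{To estimate the overall convergence rate}

\begin{theorem}
\label{thm:main}
Let \(A\) and \(T\) be Hermitian positive definite and satisfy~\eqref{eq:T},
and let \(\lambda_k<\lambda_{k+1}\).
Run Algorithm~\ref{alg:main} from any subspace \(\cS_0\) with
\(k\le\dim\cS_0\le l\) that satisfies~\eqref{eq:close}.
\begin{enumerate}
\item[(i)] For the \texttt{descent} strategy with \(p\ge300\kappa/\xi\), and
for the \texttt{cg} strategy with \(p\ge3\sqrt{\kappa/\xi}\),
\[
f(\cS_m)\le1.1\cdot0.9^m\,\Pi(\cS_0)^2f(\cS_0)
\le1.1\cdot0.9^m\,\Pi_{\max}^2f(\cS_0),\qquad m\ge0.
\]
\item[(ii)] For the \texttt{descent} strategy with any \(p\ge1\),
\[
f(\cS_{m+1})\le
\Bigl(1-\frac1{22\,\Pi(\cS_m)\,(1+\kappa/(\xi p))}\Bigr)f(\cS_m).
\]
\end{enumerate}
If~\eqref{eq:close} is replaced by the weaker condition
\(\theta_k(\cS_0)<\lambda_{k+1}\), then the \texttt{descent} strategy with
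\(p\ge300\kappa/\xi\) still satisfies
\(\limsup_{m\to\infty}f(\cS_m)^{1/m}\le0.9\).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By part~(i), \(\lceil10\log(1.1\,\Pi(\cS_0)^2/\varepsilon)\rceil\) expansions
reduce the error by a factor \(\varepsilon\le1/2\).
With the smallest permitted periods, the two strategies take
\begin{equation}
\label{eq:cost}
O\Bigl(\frac\kappa\xi\log\frac{\Pi(\cS_0)}\varepsilon\Bigr)
\qquad\text{and}\qquad
O\Bigl(\sqrt{\frac\kappa\xi}\log\frac{\Pi(\cS_0)}\varepsilon\Bigr)
\end{equation}
iterations, all with block size \(k\).
For \(p\le\kappa/\xi\), part~(ii) gives
\(O(\Pi(\cS_0)(\kappa/\xi)\log(1/\varepsilon))\) iterations.
Short periods are therefore safe once a warm-up has produced \(\Pi=O(1)\).
Proposition~\ref{prop:example} shows that the factor \(\Pi(\cS_0)\) cannot be
removed for \(p=1\).

\begin{remark}
The bounds carry over to eigenvectors.
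The singular values of the coordinate \(F\) are the tangents of the principal
angles to \(\Span\{V\}\), and
\(\norm F_{\mathrm F}^2\le1.0002f/\gamma\) by Lemma~\ref{lem:chart}.
\end{remark}

\begin{remark}
Without preconditioning, SD, LOBPCG, and the \texttt{cg} strategy are
invariant under shifts of \(A\).
For them the theorem applies to any Hermitian matrix with
\(\lambda_k<\lambda_{k+1}\), after a shift that makes the condition number
equal to two.
Then \(\kappa/\xi\le4(\lambda_n-\lambda_1)/(\lambda_{l+1}-\lambda_k)\),
and~\eqref{eq:close} reads \(f(\cS_0)\le10^{-4}\gamma\).
\end{remark}

\subsection{A lower bound for Krylov methods}
The next result shows that the term \(\log\Pi\) in~\eqref{eq:cost} is not
caused by the limited memory.
Its proof uses classical tools of polynomial approximation.

\begin{theorem}
\label{thm:lower}
Let \(k=1\), \(l\ge2\), and \(N\ge1\).
Let \(0<a_2<\dotsb<a_{l+1}=b\le1/2\) satisfy \(a_j\le a_{j+1}/4\).
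There are a matrix \(A\) with \(\lambda_1=1\), \(\lambda_j=1+a_j\) for
\(2\le j\le l+1\), and \(\lambda_n\le2\), and a close vector \(x\), with the
following property.
If \(0<\varepsilon\le1/50\) and \(\Span\{x,Ax,\dotsc,A^Nx\}\) contains a
vector \(y\ne0\) with \(f(y)\le\varepsilon f(x)\), then
\[
N\ge\frac1{8\sqrt b}\log\frac{\Pi_{\max}^2}{8\varepsilon}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For these matrices \(T=I/2\) gives \(\kappa=2\), and \(2b/3\le\xi\le b\).
Started from \(\cS_0=\Span\{x\}\) with the smallest \(\cU\), the \texttt{cg}
strategy stays in the above Krylov space with \(N=mp\).
The second bound in~\eqref{eq:cost} thus matches the lower bound up to an
absolute constant.

\section{Conclusions and outlook}
Near the solution, a block eigensolver can obtain the convergence rate of
block size \(l\), up to an absolute constant, by storing \(O(l)\) vectors and
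iterating on only \(k\) of them.
This holds for SD, LOBPCG, TraceMIN, and SI, and for every positive definite
preconditioner.
It suffices to expand rarely and to include earlier iterates in the expansion.
The quality of the initial guard vectors then affects only an additive delay.

The results have three limitations.
First, the explicit bounds are local.
Some condition on the start is unavoidable, because an invariant subspace is a
fixed point of the algorithm with the smallest \(\cU\).
However, we do not bound the time needed to reach~\eqref{eq:close}.
Second, the constants come from a worst-case analysis that uses only
Proposition~\ref{prop:descent} about the four solvers.
The period \(300\kappa/\xi\) is not a practical recommendation, and we report
no numerical experiments.
An adaptive choice of \(p\) with the same guarantee would be useful.
Third, the proof credits each expansion with only one new guard direction,
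although \(k\) or more are offered.
For large \(k\), a warm-up with the large block may therefore be cheaper than
the guaranteed delay of \(O(\log\Pi_{\max})\) cycles.

\appendix

\section{Proofs of Propositions~\ref{prop:descent} and~\ref{prop:example}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
On \(\Span\{X\}^\perp\) we have
\(T_\perp\succeq\kappa^{-1}PA^{-1}P\succeq\kappa^{-1}A_\perp^{-1}\), which is
the lower bound on \(A_\perp\).
Let \(X^*u=0\) and \(y=Tu\).
From \(X^*A=\Theta X^*+R^*\) we obtain
\[
Py=(y-X\Theta^{-1}X^*Ay)+X\Theta^{-1}R^*y.
\]
The first term is the component of \(y\) that is \(A\)-orthogonal to \(X\).
Using \(TAT\preceq T\) and the Cauchy--Schwarz inequality, we find
\[
\norm{Py}_A^2\le\norm y_A^2+\norm{R^*Tu}_2^2/\lambda_1
\le(1+a/\lambda_1)\,u^*Tu.
\]
Thus \(T_\perp A_\perp T_\perp\preceq(1+a/\lambda_1)T_\perp\), which is the
upper bound.

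For \(X^*Z=0\) let \(J(Z)=\tr\bigl((X-Z)^*A(X-Z)\bigr)\).
Since \((X-Z)^*(X-Z)\succeq I\) and \(A\succ0\), the sum of the Ritz values on
\(\Span\{X-Z\}\) is at most \(J(Z)\).
For \(Z_0=T_\perp R/(1+a/\lambda_1)\), the bound just proved gives
\[
J(Z_0)=\tr\Theta-2\operatorname{Re}\tr(R^*Z_0)+\tr(Z_0^*AZ_0)
\le\tr\Theta-\frac a{1+a/\lambda_1}.
\]
The search spaces of SD and LOBPCG contain the columns of \(X-Z_0\).
TraceMIN, inexact or exact, minimizes \(J\) over a set that contains \(Z_0\).
Hence \(d=f(X)-f(X^+)\ge a/(1+a/\lambda_1)\) in all cases.
If \(X\) is close, then \(d\le10^{-4}\lambda_1\), and
\(a\le d/(1-d/\lambda_1)\le1.0002\,d\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Suppose that the current vector is \(x=e_1+ue_2+ve_4\) with real
\(u,v\ne0\), and that the guard vector is \(e_3\).
All three methods perform a Rayleigh--Ritz process on \(\Span\{x,Ax\}\), with
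or without the decoupled vector \(e_3\).
Let \(B=A-I\).
Its Ritz values on \(\Span\{x,Ax\}\) satisfy \(0<\mu<\gamma<\mu'<1\).
The next vector is \((I-B/\mu')x\), so
\[
u^+=u(\mu'-\gamma)/\mu',\qquad v^+=-v(1-\mu')/\mu'.
\]
The orthogonality of \((B-\mu I)(B-\mu'I)x\) and \(Bx\) reads
\[
w:=\frac{1-\mu'}{\mu'-\gamma}=c\,\frac{u^2}{v^2},\qquad
c:=\frac{\gamma(\gamma-\mu)}{1-\mu}.
\]
Since \((u^+/v^+)^2=(u/v)^2/w^2\), consecutive steps satisfy
\(w_{j+1}w_j=c_{j+1}/c_j\).
Also \(w_0=c_0/\gamma^2\).
The values \(\mu\) decrease and are at most \(10^{-4}\gamma\).
So the \(c_j\) increase within \([(1-10^{-4})\gamma^2,\gamma^2]\), and
\(\lvert\log w_j\rvert\le2\log(\gamma^2/c_0)<\log2\).
It follows that \(\mu'>1/3\) at every step.

By induction, \(e_3\) is therefore always retained, and
\(u_N\ge(1-3\gamma)^Nu_0\).
By Lemma~\ref{lem:chart}(i), the error after \(N\) steps is at least
\(\gamma u_N^2/1.0002\), while \(f(\cS_0)\le\frac54\gamma u_0^2\).
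\end{proof}

\section{Proofs of Lemmas~\ref{lem:chart} and~\ref{lem:guard}}
\label{app:chart}
Let \(B_+=(A-\lambda_kI)(I-VV^*)\) and \(B_-=\lambda_kI-\Lambda\).
Both are positive semidefinite, \(B_+\succeq\gamma(I-VV^*)\), and
\[
A-\lambda_kI=B_+-VB_-V^*,\qquad
\norm H_\cE^2=\norm{B_+^{1/2}H}_{\mathrm F}^2+\norm{HB_-^{1/2}}_{\mathrm F}^2.
\]
Every \(X\in\mathbb C^{n\times k}\) with \(X^*X=I\) satisfies
\begin{equation}
\label{eq:ftrace}
f(X)=\tr(X^*B_+X)+\tr\bigl(B_-V^*(I-XX^*)V\bigr).
\end{equation}
Both terms are nonnegative, so
\begin{equation}
\label{eq:sin}
\norm{(I-XX^*)V}_{\mathrm F}^2=\norm{(I-VV^*)X}_{\mathrm F}^2\le f(X)/\gamma.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
(i) Let \(X\) be an orthonormal basis.
By~\eqref{eq:sin}, \(V^*XX^*V\succeq(1-10^{-4})I\).
Hence \(V^*X\) is invertible, and \(V+F=X(V^*X)^{-1}\) defines \(F\).
With \(M=I+F^*F\) we have \((1-10^{-4})I\preceq M^{-1}\preceq I\),
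and~\eqref{eq:ftrace} becomes
\begin{equation}
\label{eq:fchart}
f(V+F)=\tr(B_+FM^{-1}F^*)+\tr(B_-F^*FM^{-1}).
\end{equation}
As \(M\) commutes with \(F^*F\), this gives
\((1-10^{-4})\norm F_\cE^2\le f\le\norm F_\cE^2\).

(ii) Formula~\eqref{eq:fchart} holds for all \(F\in\mathbb H\).
On \(\cB\) we have \(\norm F_2^2\le s\), so
\[
f(V+F)=\sum_{j\ge1}(-1)^{j-1}h_j(F),\qquad
h_j(F)=\tr\bigl(B_+(FF^*)^j\bigr)+\tr\bigl(B_-(F^*F)^j\bigr).
\]
Here \(h_1(F)=\norm F_\cE^2\).
In general \(h_j\) is the diagonal of the real multilinear form
\[
\operatorname{Re}\bigl[\tr(B_+F_1F_2^*\dotsm F_{2j}^*)
+\tr(B_-F_1^*F_2\dotsm F_{2j})\bigr].
\]
Apply the Cauchy--Schwarz inequality to the outer factors \(F_1\) and
\(F_{2j}\), and use \(\norm{F_i}_2\le\gamma^{-1/2}\norm{F_i}_\cE\) for the
others.
This bounds the form by \(\gamma^{1-j}\prod_i\norm{F_i}_\cE\).
The second derivative of \(h_j\) has \(2j(2j-1)\) terms, and so
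\begin{equation}
\label{eq:hess}
\bigl\lvert\ip H{\cH(F)H}-\norm H_\cE^2\bigr\rvert
\le\sum_{j\ge2}j(2j-1)s^{j-1}\norm H_\cE^2\le7s\norm H_\cE^2.
\end{equation}

(iii) We have \(C^*C=M\succeq I\).
The map is injective because \(\Span\{X\}\cap V^\perp=\{0\}\), and the two
spaces have equal dimension.
Let \(K=M^{-1}F^*H\).
Then \(PH=H-(V+F)K\), so \((X+tZ)C=(V+F)(I-tK)+tH\).
For small real \(t\), the span of \(X+tZ\) therefore equals that of
\(V+F+tH(I-tK)^{-1}\).
Expanding the error in both representations gives
\begin{align*}
f(X+tZ)&=f(X)+2t\ip RZ+t^2q(Z)+O(t^3)\\
&=f(X)+2t\ip{G(F)}H+t^2\bigl(\ip H{\cH(F)H}+2\ip{G(F)}{HK}\bigr)+O(t^3).
\end{align*}
The linear terms give the first claim.
Bounding the two parts of \(\norm{HM^{-1}F^*H}_\cE^2\) separately, we find
\[
\norm{HK}_\cE\le\norm F_2\norm H_2\norm H_\cE
\le\norm F_\cE\norm H_\cE^2/\gamma.
\]
By \(G(0)=0\) and~(ii), \(\norm{G(F)}_{\cE^{-1}}\le(1+\delta)\norm F_\cE\).
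Thus \(2\lvert\ip{G(F)}{HK}\rvert\le2(1+\delta)s\norm H_\cE^2\).
The second claim follows from~\eqref{eq:hess} and
\(7s+2(1+\delta)s\le\delta\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
Let \([X,\Xdrop]\) be the Ritz vectors of \(\cS\), where \(X\) contains the
\(k\) lowest.
Put \(L=V^*\Xdrop\) and \(K=(V^*X)^{-1}L\).
Then \(W=\Xdrop-XK\) is a basis of \(\cS\cap V^\perp\).
By interlacing, its Ritz values satisfy
\(\lambda_{k+1}\le\omega_j\le\theta_{k+j}(\cS)\).
This proves the first inequality.

Let \(\Omega=\Xdrop^*(A-\lambda_kI)\Xdrop\succeq\gamma I\).
Since \(\psi(\omega)-\psi(\theta)\le
\log\frac{\theta-\lambda_k}{\omega-\lambda_k}\) for
\(\lambda_k<\omega\le\theta\), we have
\begin{equation}
\label{eq:guarddet}
\sum_j\psi(\omega_j)-\Psi(\cS)
\le\log\frac{\det\Omega}{\det\bigl(W^*(A-\lambda_kI)W\bigr)}
+\log\det(I+K^*K).
\end{equation}
From \(A-\lambda_kI\succeq-VB_-V^*\) and \(V^*XK=L\) we obtain
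\[
W^*(A-\lambda_kI)W=\Omega+K^*X^*(A-\lambda_kI)XK\succeq\Omega-L^*B_-L.
\]
Now \(LL^*\preceq V^*(I-XX^*)V\).
So~\eqref{eq:ftrace} gives \(\tr(L^*B_-L)\le10^{-4}\gamma\),
and~\eqref{eq:sin} gives \(\norm L_{\mathrm F}^2\le10^{-4}\).
The first term on the right of~\eqref{eq:guarddet} is thus at most
\(-\log(1-10^{-4})\le s\).
The second is at most \(\norm K_{\mathrm F}^2\le s\).
\end{proof}

\section{Proof of Theorem~\ref{thm:expansion}}
\label{app:expansion}
We first record two facts.
For \(F_1,F_2\in\cB\) we have \(G(F_1)-G(F_2)=\bar\cH(F_1-F_2)\), where
\(\bar\cH\) is the average of \(\cH\) over the segment between them.
By Lemma~\ref{lem:chart}(ii),
\((1-\delta)\cE\preceq\bar\cH\preceq(1+\delta)\cE\preceq\cN\), and hence
\begin{equation}
\label{eq:lip}
\norm{G(F_1)-G(F_2)}_{\cN^{-1}}^2\le\norm{F_1-F_2}_{\bar\cH}^2
\le(1+\delta)\norm{F_1-F_2}_\cE^2.
\end{equation}

Next, put \(\cW=\cS\cap V^\perp\), \(G=G(F)\), \(G'=G(F')\), and \(D=F-F'\).
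The lowest Ritz vectors minimize the trace.
So \(F\) minimizes the error over \(F+\cW^k\), and \(F'\) minimizes it over
\(F+(\cU\cap V^\perp)^k\).
Consequently
\begin{equation}
\label{eq:galerkin}
G\perp\cW^k,\qquad G'\perp(\cU\cap V^\perp)^k,\qquad
D\in(\cU\cap V^\perp)^k,\qquad
\beta=\ip{G-G'}D=\norm D_{\bar\cH}^2,
\end{equation}
where \(\bar\cH\) now refers to the segment from \(F'\) to \(F\).

\begin{proof}[Proof of (i): the residual]
Since \(\ip GD=\beta>0\) and \(G\perp\cW^k\), we have \(D\notin\cW^k\).
Let \(D_\perp\ne0\) be the component of \(D\) that is \(\cN\)-orthogonal to
\(\cW^k\), and define
\[
\rho=\beta/\norm{D_\perp}_\cN^2.
\]
In the \(\cN^{-1}\) inner product, \(\cN D_\perp/\norm{D_\perp}_\cN\) is a
unit vector.
By~\eqref{eq:galerkin}, the components of \(G\), \(G'\), and \(G-G'\) along it
are \(\sqrt{\rho\beta}\), \(0\), and \(\sqrt{\rho\beta}\).
The squared norm of \(G\) is \(\varphi\), and that of \(G-G'\) is at most
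\(\beta\) by~\eqref{eq:lip}.
Hence \(\rho\beta\le\varphi\) and \(\rho\le1\).
The triangle inequality for the remaining components gives
\[
\sqrt{\varphi'}\le\sqrt{\varphi-\rho\beta}+\sqrt{(1-\rho)\beta}.
\]
For \(\rho=1\) this implies the third inequality of~(i).
For \(\rho<1\), use \((\sqrt x+\sqrt y)^2\le x/t+y/(1-t)\) with
\(t=\rho/(2-\rho)\) to obtain
\[
\varphi'\le\frac{2-\rho}\rho(\varphi-\rho\beta)+\frac{2-\rho}2\beta
=\frac{2-\rho}\rho\Bigl(\varphi-\frac{\rho\beta}2\Bigr).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of (i): the guard vectors]
Let \(d_1,\dotsc,d_k\) be the columns of \(D\).
For \(\lambda<\lambda_{k+1}\), let \(\dist_\lambda\) denote the distance in
\(V^\perp\) with respect to the inner product given by \(A-\lambda I\).
The operators \(\cE\) and \(\cN\) act column by column, so
\[
\beta\ge(1-\delta)\sum_i\dist_{\lambda_i}(d_i,\cW)^2,\qquad
\norm{D_\perp}_\cN^2=(1+\delta)\sum_i\dist_{\lambda_i-\tau}(d_i,\cW)^2.
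\]
Therefore some column \(z=d_i\notin\cW\) satisfies
\[
h(\lambda_i)\ge\log\frac{1-\delta}{(1+\delta)\rho},\qquad\text{where }
h(\lambda)=\log\frac{\dist_{\lambda-\tau}(z,\cW)^2}{\dist_\lambda(z,\cW)^2}.
\]
Let \(\omega_1\le\dotsb\le\omega_r\) and
\(\omega_1^+\le\dotsb\le\omega_{r+1}^+\) be the Ritz values on \(\cW\) and on
\(\cW^+=\cW+\Span\{z\}\).
A squared distance is a quotient of Gram determinants, so
\begin{align*}
h(\lambda)&=\sum_{j=1}^{r+1}\log\Bigl(1+\frac\tau{\omega_j^+-\lambda}\Bigr)
-\sum_{j=1}^r\log\Bigl(1+\frac\tau{\omega_j-\lambda}\Bigr)\\
&=\log\Bigl(1+\frac\tau{\omega_{r+1}^+-\lambda}\Bigr)
+\sum_{j=1}^r\int_{\omega_j^+}^{\omega_j}
\frac{\tau\,\mathrm dt}{(t-\lambda)(t-\lambda+\tau)}.
\end{align*}
Since \(\omega_j^+\le\omega_j\), the second line shows that \(h\) is
increasing.
In particular \(h(\lambda_k)\ge h(\lambda_i)\).

The subspace \(\cS^+=\cS+\Span\{z\}\subseteq\cU\) is close, and
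\(\cS^+\cap V^\perp=\cW^+\).
The first line with \(\lambda=\lambda_k\), together with
Lemma~\ref{lem:guard} for \(\cS\) and \(\cS^+\), gives
\[
\Psi(\cS^+)\ge\Psi(\cS)+h(\lambda_k)-\delta.
\]
For \(j\le l\) we have \(\theta_j(\cS')=\theta_j(\cU)\le\theta_j(\cS^+)\).
Moreover \(\dim\cS^+\le l+1\), and
\(\psi(\theta_{l+1}(\cS^+))\le\psi(\lambda_{l+1})\le\log\frac{13}{12}\).
Thus \(\Psi(\cS')\ge\Psi(\cS^+)-\log\frac{13}{12}\), and altogether
\[
\frac{\Pi(\cS')}{\Pi(\cS)}=e^{\Psi(\cS)-\Psi(\cS')}
\le\frac{13}{12}\,e^\delta\,\frac{1+\delta}{1-\delta}\,\rho\le1.087\rho.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume \(F\ne0\).
Apply~(i) with \(\cU=\mathbb C^n\).
Then \(F'=0\) and \(\Pi(\cS')=1\), so \(1/\rho\le1.087\,\Pi(\cS)\).
Hence
\[
(1-\delta)f(\cS)\le(1-\delta)\norm F_\cE^2\le\beta\le\varphi/\rho
\le1.087\,\Pi(\cS)\,\varphi.
\]
The bound on \(\varphi\) follows from~\eqref{eq:lip} with \(F_2=0\) and
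Lemma~\ref{lem:chart}(i).
\end{proof}

\begin{proof}[Proof of (iii)]
If \(F=F'\), then \(\beta=0\), and either hypothesis gives
\(\varphi'=\varphi=0\).
Otherwise it suffices to prove \(\rho^2\varphi'\le\frac34\varphi\), because
\(\frac34\cdot1.087^2<0.9\).
If \(\beta\ge\frac35\varphi\), then~(i) gives, with \(x=1-\rho\),
\[
\rho^2\varphi'\le(1-x^2)(0.7+0.3x)\varphi\le(0.7+0.3x-0.7x^2)\varphi
\le\tfrac34\varphi.
\]
If \(\beta\ge\frac23\varphi'\), then~(i) gives
\(\rho^2\varphi'\le\varphi-\frac12\rho\beta\le\varphi-\frac13\rho^2\varphi'\),
with the same conclusion.
\end{proof}

\section{Proofs of Lemma~\ref{lem:phase} and Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:phase}(i)]
The solver does not increase \(f\), so \(Y\) is close.
Let \(F_Y\) be its coordinate and \(R_Y\) its residual.
Since \(\cU\) contains the columns of \(X^{(p)}\), the \(p\) decreases of
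\(f\) add up to at most \(\Delta\).
The step taken from \(Y\) therefore decreases \(f\) by at most \(\Delta/p\).
By~\eqref{eq:T} and Proposition~\ref{prop:descent},
\[
\tr(R_Y^*A^{-1}R_Y)\le1.0002\,\kappa\Delta/p.
\]
Lemma~\ref{lem:chart}(iii) gives \(G(F_Y)=(I-VV^*)R_YC^{-*}\) with
\(\norm{C^{-1}}_2\le1\).
For \(t\ge\lambda_k\) and \(i\le k\) we have
\(t-\lambda_i+\tau\ge(\tau/\lambda_k)t=\xi t/12\).
Hence
\begin{equation}
\label{eq:GY}
\norm{G(F_Y)}_{\cN^{-1}}^2
\le\frac{12}{(1+\delta)\xi}\tr(R_Y^*A^{-1}R_Y)\le\eta\Delta.
\end{equation}

Both \(F-F'\) and \(F_Y-F'\) lie in \((\cU\cap V^\perp)^k\), which is
orthogonal to \(G'\).
Taylor's formula at \(F'\) and \(f(Y)\le f(\cS)\) give
\[
(1-\delta)\norm{F-F'}_\cE^2\le\Delta\le(1+\delta)\norm{F-F'}_\cE^2,\qquad
(1-\delta)\norm{F_Y-F'}_\cE^2\le\Delta.
\]
With~\eqref{eq:galerkin} we obtain
\(\Delta\le\frac{1+\delta}{1-\delta}\beta\le1.003\beta\).
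By~\eqref{eq:lip}, both \(G(F_Y)-G'\) and \(G-G'\) have \(\cN^{-1}\)-norm at
most \(1.002\sqrt\Delta\).
The other two claims follow from~\eqref{eq:GY} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}(ii)]
On \(\{Z:X^*Z=0\}\) define \(\cQ Z=A_\perp Z-Z\Theta\), so that
\(\ip Z{\cQ Z}=q(Z)\).
By Lemma~\ref{lem:chart}(iii), \(\cQ\) is positive definite, and hence so is
each equation~\eqref{eq:correction}.
The computed matrix, which we call \(Z_p\), maximizes \(2\ip RZ-q(Z)\) over
the product of the \(k\) Krylov spaces.

Let \(\sigma=\xi/(12\kappa)\) and \(\cQ_\sigma=\cQ+\sigma T_\perp^{-1}\).
By Proposition~\ref{prop:descent}, the spectrum of \(T_\perp\cQ_\sigma\) lies
in \([\sigma,1.001+\sigma]\), so its condition number is at most
\(14\kappa/\xi\).
Since \(T_\perp\cQ_\sigma=T_\perp\cQ+\sigma I\), the \(p\)th preconditioned CG
iterate for \(\cQ_\sigma Z=R\) lies in the same product of Krylov spaces.
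The Chebyshev bound for CG shows that this iterate reduces the squared
\(\cQ_\sigma\)-norm of the error by a factor of at most
\[
4\exp\bigl(-4p/\sqrt{14\kappa/\xi}\bigr)\le4e^{-12/\sqrt{14}}<0.2.
\]
As \(\cQ\preceq\cQ_\sigma\), we conclude that
\begin{equation}
\label{eq:cg1}
2\ip R{Z_p}-q(Z_p)\ge0.8\,\ip R{\cQ_\sigma^{-1}R}.
\end{equation}

Let \(H\) and \(Z\) correspond as in Lemma~\ref{lem:chart}(iii).
We have \(T_\perp^{-1}\preceq\kappa A_\perp\),
\(\norm Z_{\mathrm F}\le\norm H_{\mathrm F}\), and
\(\theta_k\le(1+\delta)\lambda_k\).
Therefore
\[
\ip Z{\cQ_\sigma Z}\le q(Z)+\frac\xi{12}\tr(Z^*AZ)
\le\frac{13}{12}q(Z)+\frac{\xi\theta_k}{12}\norm Z_{\mathrm F}^2
\le\frac{13}{12}\norm H_\cN^2.
\]
Since \(\ip RZ=\ip GH\), it follows that
\begin{equation}
\label{eq:cg2}
\ip R{\cQ_\sigma^{-1}R}
=\max_{Z\ne0}\frac{\ip RZ^2}{\ip Z{\cQ_\sigma Z}}\ge\frac{12}{13}\varphi.
\end{equation}

Finally, the matrix \(H_p\) that corresponds to \(Z_p\) has its columns in
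\(\Span\{X,Z_p\}\cap V^\perp\subseteq\cU\cap V^\perp\).
By~\eqref{eq:galerkin},
\[
\ip R{Z_p}^2=\ip{G-G'}{H_p}^2=\ip{\bar\cH D}{H_p}^2
\le\beta\norm{H_p}_{\bar\cH}^2\le1.003\,\beta\,q(Z_p).
\]
Hence \(2\ip R{Z_p}-q(Z_p)\le1.003\beta\).
Together with~\eqref{eq:cg1} and~\eqref{eq:cg2}, this gives
\(\beta\ge0.7\varphi\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All \(\cS_m\) are close.
Let \(\varphi_m\) be the value of \(\varphi\) for \(\cS_m\).

(i) For the \texttt{descent} strategy we have \(\eta\le0.04\), and
Lemma~\ref{lem:phase}(i) gives
\(\varphi'\le1.202^2\cdot1.003\beta\le\frac32\beta\).
For the \texttt{cg} strategy we have \(\beta\ge\frac35\varphi\).
Theorem~\ref{thm:expansion}(iii) thus applies to every cycle.
With Theorem~\ref{thm:expansion}(ii) and \(\Pi\ge1\) we obtain
\[
f(\cS_m)\le1.09\,\varphi_m\Pi(\cS_m)^2
\le1.09\cdot0.9^m\varphi_0\Pi(\cS_0)^2
\le1.1\cdot0.9^m\,\Pi(\cS_0)^2f(\cS_0).
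\]

(ii) We have \((\sqrt\eta+2.004)^2\le1.25\eta+20.1\).
Theorem~\ref{thm:expansion}(ii) and Lemma~\ref{lem:phase}(i) then give
\[
f(\cS_m)\le1.09\,\Pi(\cS_m)\Bigl(\frac{15\kappa}{\xi p}+20.1\Bigr)
\bigl(f(\cS_m)-f(\cS_{m+1})\bigr),
\]
which implies the claim.

Now assume only \(\theta_k(\cS_0)<\lambda_{k+1}\).
The differences \(f(\cS_m)-f(\cS_{m+1})\) tend to zero.
Proposition~\ref{prop:descent}, applied to the first step of each cycle, shows
that the residuals of the lowest Ritz blocks tend to zero as well.
Every limit point of these blocks spans an invariant subspace whose
eigenvalues are at most \(\theta_k(\cS_0)<\lambda_{k+1}\).
This subspace must be \(\Span\{V\}\).
Hence \(f(\cS_m)\to0\), and~(i) applies from some cycle on.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
Let \(\Sigma=\{a_2,\dotsc,a_l\}\cup[b,1]\).
Among the polynomials \(\chi\) of degree at most \(N\) with \(\chi(0)=1\), let
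the real polynomial \(\chi_*\) minimize \(\max_\Sigma\lvert\chi\rvert\), and
let \(\zeta>0\) be the minimum.
By the characterization of best uniform approximations, there is a finitely
supported probability measure \(\nu\) on
\(\{t\in\Sigma:\lvert\chi_*(t)\rvert=\zeta\}\) for which \(\chi_*\) is
orthogonal to \(t,\dotsc,t^N\); compare~\cite{Greenbaum1979}.
Thus \(\int\lvert\chi\rvert^2\,\mathrm d\nu\ge\zeta^2\) for all such \(\chi\).

Let \(A-I\) be diagonal, with the distinct points of
\(\{0,a_2,\dotsc,a_{l+1}\}\cup\operatorname{supp}\nu\) as its entries in
ascending order.
Let \(x=e_1+F\), where \(F\perp e_1\) and
\((\lambda_j-1)\lvert F_j\rvert^2=c\,\nu(\{\lambda_j-1\})\) with
\(c=10^{-4}a_2\).
Then \(f(x)\le\norm F_\cE^2=c\), so \(x\) is close.
A vector \(y=\chi(A-I)x\) with \(f(y)\le\varepsilon f(x)\) is close too, so we
may normalize \(\chi(0)=1\).
By Lemma~\ref{lem:chart}(i),
\[
c\,\zeta^2\le\norm{\chi(A-I)F}_\cE^2\le2f(y)\le2\varepsilon c.
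\]
Hence \(\zeta\le\sqrt{2\varepsilon}\le1/5\).

Let \(\ell_2,\dotsc,\ell_l\) be the Lagrange polynomials for the nodes
\(a_2,\dotsc,a_l\).
Hermite's interpolation formula gives
\[
1=\chi_*(0)=\sum_{j=2}^l\chi_*(a_j)\ell_j(0)
+\frac1{2\pi\mathrm i}\oint_{\lvert z\rvert=b}
\frac{\chi_*(z)}z\prod_{j=2}^l\frac{-a_j}{z-a_j}\,\mathrm dz.
\]
The spacing of the nodes implies
\(\lvert\ell_j(0)\rvert=\prod_{i\ne j}\lvert1-a_j/a_i\rvert^{-1}
\le\frac32\cdot3^{2-j}\).
The sum is therefore at most \(\frac94\zeta<\frac12\) in modulus.
On the circle,
\[
\frac{\lvert z-b\rvert+\lvert z-1\rvert}{1-b}\le1+8b\le\cosh(4\sqrt b).
\]
Bernstein's bound on the ellipses with foci \(b\) and \(1\) then gives
\(\lvert\chi_*(z)\rvert\le\zeta e^{4N\sqrt b}\).
Since \(a_j\le b/4\) and \(\tau\le b/12\), we also have
\[
\frac{a_j}{\lvert z-a_j\rvert}\le\frac{4a_j}{3b}
\le\Bigl(1+\frac\tau{a_j}\Bigr)^{-1}.
\]
Hence \(\frac12\le\zeta e^{4N\sqrt b}/\Pi_{\max}\), and so
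\(\Pi_{\max}^2\le8\varepsilon e^{8N\sqrt b}\).
\end{proof}

\end{document}
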